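\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathbf{diag}}

\title{\LARGE \bf Network-Dependent Certificates for the Small-Signal Stability\\ of Lossy Swing Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gholami and Sun showed that an equilibrium point (EP) of lossy swing equations is stable if, at every generator, the sum $L_{ii}$ of the synchronizing coefficients is at most $d_i^2/(2m_i)$, where $d_i$ is the damping and $m_i$ the inertia. We strengthen this certificate under the same assumptions: a connected network with positive inertia, damping, and synchronizing coefficients. We prove that $L_{ii}$ may be multiplied by $\sin^2\phi$, where $\phi$ is the essential phase of the network Laplacian. This factor vanishes for lossless and for radial networks, and it never exceeds $\cos^2(\pi/\ell)$, where $\ell$ is the length of a longest cycle. With strict inequality, the factor $1-\sqrt{1-\sigma^2}$ is also valid, where $\sigma$ is the second singular value of the normalized coupling matrix. The factors in $\ell$ and $\sigma$ are optimal in the worst case, and no uniformity of the generators is needed. We also obtain guaranteed damping ratios, and we determine exactly which values of the ratios $2m_iL_{ii}/d_i^2$ ensure stability when the network is otherwise unknown.
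\end{abstract}

\section{Introduction}
A power grid moves through many operating points in a day, and each of them must withstand small disturbances. Swing equations are the standard model for checking this, both for synchronous machines and for inverters that imitate them. Since these devices can have very different inertia and damping, a useful certificate should allow the parameters to vary freely from one generator to the next.

For \emph{lossless} networks the situation is simple. If the network is connected and the synchronizing coefficients are positive, any positive damping makes an equilibrium point (EP) stable \cite{GS-microgrid}. For \emph{lossy} networks this fails. Building on an argument of Skar \cite{Skar}, Gholami and Sun \cite{GS} proved that such an EP is stable if
\begin{align}\label{C}
L_{ii}\le \frac{d_i^2}{2m_i}\quad\text{for every generator } i. \tag{\textbf{C}}
\end{align}
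Here $L$ is the Jacobian of the power flow, and $m_i$ and $d_i$ are the inertia and damping. Condition \eqref{C} asks as much of a nearly lossless network as of a very lossy one, and it becomes harder to meet as lines are added. This raises two questions.
\begin{enumerate}[(i)]
\item How far can \eqref{C} be relaxed using the losses, the cycles, or the connectivity of the network? \label{Q1}
\item What is the weakest condition on the nodal ratios in \eqref{C} that still ensures stability? \label{Q2}
\end{enumerate}
The connectivity part of question (\ref{Q1}) is posed in the conclusion of \cite{GS}.

Later work has developed the certificate in several ways. Reference \cite{GS-microgrid} rewrites \eqref{C} in terms of reactive power, extends it to structure-preserving models, and treats the lossless case separately. Gr\"oll \textit{et al.} \cite{Groll} give short proofs of Skar's tests for uniform and nonuniform damping. The work closest to ours is that of Kastendiek \textit{et al.} \cite{KNH}. They assume that all ratios $d_i/m_i$ are equal, and they prove stability when a bound on the gain of the coupling is below $(d_i^2/m_i)\cos\phi'/\sin^2\phi'$, where $\phi'$ is the phase of $L$ on $\one^\perp$. The squared sine of a phase thus already appears in their condition.

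Another line of research concerns directed Laplacians themselves. The arguments of their eigenvalues are bounded in terms of the number of nodes \cite{DD} and the longest cycle \cite{KS}. Their essential phase is studied in \cite{QWMC,WCQ}, and an inequality of Ohga \textit{et al.} \cite{OIK} bounds it through cycle affinities. Eigenvalue locations decide stability for identical agents (see e.g. \cite{PC}), but the modes no longer decouple when the generators differ. For heterogeneous networks, Lestas and Vinnicombe \cite{LV,Lestas} developed separation arguments based on convex hulls and quadratic forms. Our first method belongs to that family.

This paper treats both questions under the assumptions of \cite{GS}, which are recalled in Assumption \ref{A}. It makes two contributions.
\begin{itemize}
\item We show that the left-hand side of \eqref{C} can be multiplied by $\sin^2\phi<1$, where $\phi$ is the essential phase of $L$. This single condition contains both \eqref{C} and the lossless result. With strict inequality, the connectivity factor $1-\sqrt{1-\sigma^2}$ can be used instead. We also derive guaranteed damping ratios. The resulting dependence on the longest cycle and on $\sigma$ is optimal in the worst case, and the dependence on losses is optimal up to a constant factor.
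\item We answer question (\ref{Q2}) by a necessary and sufficient condition. It lets well-damped generators compensate for others that violate \eqref{C}.
\end{itemize}

Section \ref{sec:back} sets up the model, and Section \ref{sec:lin} introduces the network indices. The certificates are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes, and the appendices contain the main proofs.

\section{Background}\label{sec:back}
\subsection{Notations}
We write $\jj=\sqrt{-1}$, $\one$ for the all-ones vector, and $v^{\mathsf H}$ for the conjugate transpose of $v$. A vector is \emph{nonconstant} if it is not a multiple of $\one$. The damping ratio of $\lambda\in\mathbb C\setminus\{0\}$ is $-\Re\lambda/|\lambda|$.

\subsection{Multi-Machine Swing Equations}
Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be the set of generators, and put $\delta_{ik}=\delta_i-\delta_k$. For $i\in\mathcal N$, the swing equations are
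\begin{subequations}\label{swing}
\begin{align}
&\dot\delta_i=\omega_i,\qquad m_i\dot\omega_i+d_i\omega_i=P_{m_i}-P_{e_i}(\delta),\\
&P_{e_i}(\delta)=\sum_{k}V_iV_k(G_{ik}\cos\delta_{ik}+B_{ik}\sin\delta_{ik}).
\end{align}
\end{subequations}
Here $V_i>0$ is the voltage magnitude, $P_{m_i}$ is the mechanical power, and $G+\jj B$ is the symmetric reduced admittance matrix. As in \cite{GS-microgrid}, the synchronous speed is absorbed into $m_i$ and $d_i$. The undirected graph $\mathcal G$ joins $i\ne k$ when $G_{ik}+\jj B_{ik}\neq0$. At an EP $[\delta^*,0]$, the \emph{synchronizing coefficients} are
\begin{align}\label{w}
w_{ik}=V_iV_k(B_{ik}\cos\delta^*_{ik}-G_{ik}\sin\delta^*_{ik}),\quad i\ne k,
\end{align}
and we set $w_{ii}=0$.

\begin{assumption}\label{A}
All $m_i$ and $d_i$ are positive, $\mathcal G$ is connected, and $w_{ik},w_{ki}>0$ for every edge $\{i,k\}$.
\end{assumption}

The last requirement says that the EP lies in the set $\Omega$ of \cite{GS}, with angles taken modulo $2\pi$.

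\section{Linearization and Network Indices}\label{sec:lin}
\subsection{Linearization}
Let $L_{ik}=-w_{ik}$ for $i\neq k$ and $L_{ii}=\sum_kw_{ik}$, so that $L\one=0$. With $M=\diag(m_i)$ and $D=\diag(d_i)$, the Jacobian of \eqref{swing} is
\begin{align*}
J=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}.
\end{align*}
Its eigenvectors have the form $[v,\lambda v]$. Hence, as in \cite[Lemma 1]{GS}, $\lambda$ is an eigenvalue if and only if
\begin{align}\label{pencil}
(\lambda^2M+\lambda D+L)v=0\quad\text{for some }v\ne0.
\end{align}

\begin{definition}
The EP is \emph{small-signal stable} if $0$ is an algebraically simple eigenvalue of $J$ and all other eigenvalues have negative real part. It is \emph{linearly unstable} if some eigenvalue has positive real part.
\end{definition}

Passing to angles relative to a reference bus removes one zero eigenvalue. Small-signal stability therefore implies asymptotic stability in the sense of \cite{GS}.

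\begin{lemma}\label{lem:zero}
Let all $m_i,d_i>0$. Suppose that $\ker L$ is spanned by $\one$ and that $p^\top L=0$ for a positive vector $p$. Then $0$ is an algebraically simple eigenvalue of $J$. These hypotheses hold under Assumption \ref{A}.
\end{lemma}
\begin{proof}
The kernel of $J$ is spanned by $[\one,0]$. If $J[x,y]=[\one,0]$, then $y=\one$ and $Lx+D\one=0$. This gives $p^\top D\one=0$, which is impossible. For the last claim, apply the Perron--Frobenius theorem to the irreducible stochastic matrix $W$ with entries $W_{ik}=w_{ik}/L_{ii}$.
\end{proof}

\subsection{Phase and Connectivity of the Graph Induced by $L$}
Given a positive $p$ with $p^\top L=0$, define real-valued Hermitian forms $X$ and $Z$ by
\begin{align*}
X(v)+\jj Z(v)=v^{\mathsf H}\diag(p)Lv,\qquad v\in\mathbb C^n.
\end{align*}
Neither form changes when a multiple of $\one$ is added to $v$. Since $\sum_ip_iw_{ik}=p_kL_{kk}$, we have
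\begin{align}\label{X}
X(v)=\tfrac12\sum_{i,k}p_iw_{ik}|v_i-v_k|^2.
\end{align}
Under Assumption \ref{A}, $p$ is unique up to scaling and $X(v)>0$ for nonconstant $v$. We can then define the following indices, none of which involves $M$ or $D$.
\begin{itemize}
\item The \emph{essential phase} $\phi\in[0,\pi/2)$ \cite{QWMC,WCQ} is given by $\tan\phi=\max|Z(v)|/X(v)$ over nonconstant $v$.
\item Equip $\mathbb C^n$ with $\langle x,y\rangle=\sum_ip_iL_{ii}\bar x_iy_i$. The \emph{second singular value} $\sigma$ is the norm of $W$ on its invariant subspace $\{v:\langle\one,v\rangle=0\}$. A small $\sigma$ indicates a well-connected network. The \emph{overlap} is $\eta=\min_{i,l}\sum_k\min(W_{ik},W_{lk})$.
\item The length of a longest cycle of $\mathcal G$ is $\ell$, with $\ell=2$ for a tree.
\item For an oriented cycle $c$ of length $|c|\geq3$, let $\mathcal F_c=\sum_{(i,k)\in c}\log(w_{ik}/w_{ki})$. The \emph{loss index} is $\varepsilon=\max_c\tanh(\mathcal F_c/(2|c|))$, with $\varepsilon=0$ for a tree. We put $T=\varepsilon\cot(\pi/\ell)$.
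\end{itemize}
Because $\tanh(\frac12\log\frac{w_{ik}}{w_{ki}})=\frac{w_{ik}-w_{ki}}{w_{ik}+w_{ki}}$, equation \eqref{w} gives
\begin{align}\label{eps}
\varepsilon\le\max_{\text{edges }\{i,k\}}\Big|\frac{G_{ik}}{B_{ik}}\tan\delta^*_{ik}\Big|<1.
\end{align}
The next proposition restates two known bounds \cite{OIK,Cohen} in this notation.

\begin{proposition}\label{prop:bounds}
Under Assumption \ref{A}, $\tan\phi\le T$ and $\sigma^2\le1-\eta$.
\end{proposition}
\begin{proof}
The flow $p_iw_{ik}$ is balanced at every node. On a tree it is therefore balanced across every edge, and $Z=0$. Otherwise we use \cite[Eqs. (3), (6), (7)]{OIK} for the Markov chain with rates $w_{ik}$. That result states that, for real $x$ and $y$,
\begin{align*}
|Z(x+\jj y)|\le2\sqrt{X(x)X(y)}\,\max_c\frac{\tanh(\mathcal F_c/(2|c|))}{\tan(\pi/|c|)}.
\end{align*}
Since $X(x+\jj y)=X(x)+X(y)$, we get $\tan\phi\le T$.

The adjoint $W^\dagger$ of $W$ is stochastic, and $\sigma^2$ is an eigenvalue of $W^\dagger W$ with a real nonconstant eigenvector $x$. Any two rows of $W$ share mass at least $\eta$. Hence $W$ multiplies $\max_ix_i-\min_ix_i$ by at most $1-\eta$, and $W^\dagger$ does not increase it.
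\end{proof}

The counterexamples below are specified by their weights. The following observation turns them into power systems.

\begin{lemma}\label{lem:real}
Any positive weights on both orientations of the edges of a connected graph are the synchronizing coefficients of an EP of some system \eqref{swing} on that graph.
\end{lemma}
\begin{proof}
Take $V_i=1$ and $1>\delta_1^*>\dots>\delta_n^*>0$. Set
\begin{align*}
B_{ik}=\frac{w_{ik}+w_{ki}}{2\cos\delta^*_{ik}},\qquad G_{ik}=\frac{w_{ki}-w_{ik}}{2\sin\delta^*_{ik}}
\end{align*}
for $i\ne k$, choose any diagonal entries, and let $P_{m_i}=P_{e_i}(\delta^*)$.
\end{proof}

Multiplying the $i$-th rows of $L$, $M$, and $D$ by $c_i>0$ preserves $J$, the indices above, and the ratios $m_iL_{ii}/d_i^2$. If we first do this with $c_1\gg\dots\gg c_n$, the construction gives $G_{ik}<0<B_{ik}$ on every edge. Ordinary resistive-inductive lines thus suffice.

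\section{Stability Certificates and Their Optimality}\label{sec:main}
\subsection{Certificates That Use the Network}
We begin with the main answer to question (\ref{Q1}).

\begin{theorem}\label{thm:main}
Under Assumption \ref{A}, the EP is small-signal stable if
\begin{align}
\sin^2\!\phi\;L_{ii}\le\frac{d_i^2}{2m_i},\quad\forall i\in\mathcal N,\tag{\textbf{C1}}\label{C1}
\end{align}
or if
\begin{align}
\big(1-\sqrt{1-\sigma^2}\big)L_{ii}<\frac{d_i^2}{2m_i},\quad\forall i\in\mathcal N.\tag{\textbf{C2}}\label{C2}
\end{align}
\end{theorem}

Proposition \ref{prop:bounds} turns this into explicit conditions.

\begin{corollary}\label{cor}
In \eqref{C1}, the factor $\sin^2\phi$ may be replaced by $T^2/(1+T^2)$ or by $\cos^2(\pi/\ell)$. In \eqref{C2}, the factor may be replaced by $1-\sqrt\eta$.
\end{corollary}

\begin{remark}
Since $\phi<\pi/2$, condition \eqref{C1} is strictly weaker than \eqref{C} for every network. It imposes no restriction if the network is lossless or $\mathcal G$ is a tree, because then $T=0$. Computing $\phi$ or $\sigma$ takes a linear solve and a Hermitian eigenvalue problem, after which each generator checks its own inequality. With \eqref{eps} and $\ell\le n$, Corollary \ref{cor} needs no eigenvalue computation.
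\end{remark}

Both conditions follow from one matrix inequality, which also allows negative $w_{ik}$. Define
\begin{align*}
E(v)=\sum_ip_i\frac{m_i}{d_i^2}|(Lv)_i|^2.
\end{align*}

\begin{proposition}\label{prop:lmi}
Let all $m_i,d_i>0$, and consider any EP at which $p^\top L=0$ for a positive vector $p$. Suppose that there is $t>0$ such that
\begin{align}\label{H}
H_t(v):=(1+3t^2)X(v)+2t^3Z(v)-E(v)>0\tag{\textbf{H}}
\end{align}
for all nonconstant $v\in\mathbb C^n$. Then the EP is small-signal stable.
\end{proposition}

The method also measures the degree of stability. Let
\begin{align*}
\Gamma(\psi,\vartheta)=\frac{\cos\psi\,\sin^2(\psi+2\vartheta)}{\cos\vartheta\,\cos(\psi+\vartheta)},
\end{align*}
and note that $\Gamma(\psi,0)=\sin^2\psi$.

\begin{theorem}\label{thm:ratio}
Let Assumption \ref{A} hold, and let $\phi\le\psi<\pi/2$ and $0<\vartheta\le\pi/4-\psi/2$. If
\begin{align*}
\Gamma(\psi,\vartheta)L_{ii}\le\frac{d_i^2}{2m_i},\quad\forall i\in\mathcal N,
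\end{align*}
then every nonzero eigenvalue of $J$ has damping ratio at least $\sin\vartheta$.
\end{theorem}

By Proposition \ref{prop:bounds}, the choice $\psi=\pi/2-\pi/\ell$ is always allowed. Appendix \ref{app:main} proves Proposition \ref{prop:lmi} and Theorems \ref{thm:main} and \ref{thm:ratio}.

\subsection{Optimality of the Factors}
For $\chi>0$, a \emph{$\chi$-system} is a system \eqref{swing} with an EP that satisfies Assumption \ref{A} and $\chi L_{ii}\le d_i^2/(2m_i)$ for all $i$.

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{enumerate}[(a)]
\item On every connected graph that has a cycle, and for every $0<\chi<\cos^2(\pi/\ell)$, there is a linearly unstable $\chi$-system.
\item On every connected graph, for $0<\vartheta\le\pi/(2\ell)$ and $0<\chi<\Gamma(\pi/2-\pi/\ell,\vartheta)$, some $\chi$-system has an eigenvalue with damping ratio below $\sin\vartheta$.
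\item For every $\sigma_0\in(0,1)$ and $0<\chi<1-\sqrt{1-\sigma_0^2}$, there is a linearly unstable $\chi$-system with $\sigma=\sigma_0$.
\item For every $\ell\ge3$ and $\varepsilon\in(0,1)$, there is a linearly unstable $\chi$-system with these two indices and $\chi=\frac{2}{27}\,T^2/(1+T^2)$.
\end{enumerate}
\end{theorem}

The constructions are in Appendix \ref{app:sharp}. They establish optimality over classes of systems. An individual EP may well be stable without satisfying any of our conditions.

\subsection{The Exact Certificate for an Unknown Network}
Define the \emph{nodal ratios} $\rho_i=2m_iL_{ii}/d_i^2$, so that \eqref{C} reads $\max_i\rho_i\le1$. For $\theta\in[0,\pi]$, let
\begin{align*}
\gamma_i(\theta)=\tfrac12\Big(\cos\theta+\sqrt{\cos^2\theta+2\rho_i\sin^2\theta}\Big),
\end{align*}
and set
\begin{align*}
\Lambda(\rho)=\max\Big\{\prod_i\gamma_i(\theta_i):\theta_i\in[0,\pi],\ \sum_i\theta_i=2\pi\Big\}.
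\end{align*}

\begin{theorem}\label{thm:exact}
Let $\rho_1,\dots,\rho_n>0$. All systems that satisfy Assumption \ref{A} and have these nodal ratios are small-signal stable if and only if
\begin{align}\label{C3}
\Lambda(\rho)\le1.\tag{\textbf{C3}}
\end{align}
If $\Lambda(\rho)>1$, then every $n$-node graph with a Hamiltonian cycle carries such a system that is linearly unstable.
\end{theorem}

Appendix \ref{app:exact} contains the proof. It adapts the invariant polygon method of Dmitriev and Dynkin \cite{DD} to unequal nodes. The product in $\Lambda$ is related to the classical secant criterion for cyclic feedback (see \cite{AS}).

\begin{remark}
If $\rho_i\le1$, then $\gamma_i\le1$, so \eqref{C} implies \eqref{C3}. The converse is far from true. Let $n=3$ and $\rho_2=\rho_3=r\le1$. One of $\theta_2,\theta_3$ is at least $\pi/2$, which gives $\Lambda\le(1+\sqrt{\rho_1/2})\sqrt{r/2}$. Thus $\rho_1$ may be arbitrarily large if $r$ is small enough. For any $n$ and any real $c$, we also have
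\begin{align*}
\Lambda(\rho)\le e^{-2\pi c}\prod_i\max_{\theta\in[0,\pi]} e^{c\theta}\gamma_i(\theta),
\end{align*}
and each generator can compute its own factor in this bound.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}
All values in this section come from closed-form expressions.

Consider first the $3$-bus system of \cite{GS}. Table II of that paper yields $(L_{ii})\approx(7.16,12.78,9.27)$. With $m_i=0.9$, condition \eqref{C} needs damping of about $(3.59,4.80,4.08)$. Since $\cos^2(\pi/3)=1/4$, Corollary \ref{cor} shows that half of this is enough. Moreover, $\Gamma(\pi/6,\pi/12)<1$. For any three generators under Assumption \ref{A}, condition \eqref{C} therefore already ensures a damping ratio of at least $\sin(\pi/12)>25\%$.

Next, take ten generators under Assumption \ref{A}, with $|G_{ik}/B_{ik}|\le0.1$ and $|\delta^*_{ik}|\le\pi/6$ on all edges. Then $T<0.178$ and $T^2/(1+T^2)<1/32$. Whatever the topology, each generator may have $32$ times the inertia permitted by \eqref{C}.

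Finally, consider a dense network. Let $n\equiv3\pmod4$ be prime, let $0<a<1$, and set $w_{ik}=1+a\left(\frac{k-i}{n}\right)$ for $i\neq k$, where the bracket is the Legendre symbol. Then $L$ is circulant and we may take $p=\one$. By the quadratic Gauss sum, the nonzero eigenvalues of $L$ are $n\pm\jj a\sqrt n$, so
\begin{align*}
\sin^2\phi=\frac{a^2}{n+a^2},\qquad\sigma^2=\frac{1+a^2n}{(n-1)^2}.
\end{align*}
Let $\kappa=\min_id_i^2/m_i$ and $t=\sqrt n/a$. Expanding $v\perp\one$ in the Fourier basis gives
\begin{align*}
H_t(v)\ge(n^2+a^2n)(a^{-2}-\kappa^{-1})\,v^{\mathsf H}v.
\end{align*}
Hence \eqref{H} holds whenever $\kappa>a^2$, however unequal the generators are. This threshold is exact, because identical generators with $\kappa<a^2$ are linearly unstable by \eqref{scalar} below. Condition \eqref{C} instead needs $\kappa\ge2(n-1)$. Table \ref{tab} compares the thresholds.

\begin{table}[t]
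\centering
\caption{Threshold on $\min_i d_i^2/m_i$ for $n=103$ and $a=1/2$, rounded up.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
\eqref{C} & \eqref{C1} & \eqref{C2} & \eqref{H} & Exact\\ \hline
$204$ & $0.494$ & $0.263$ & $0.25$ & $0.25$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Outlook}\label{sec:con}
Under Assumption \ref{A}, the requirement \eqref{C} can be lowered by a factor that depends only on the network and its operating point. We found the best such factor in terms of the longest cycle and in terms of the second singular value. We also characterized the nodal ratios that ensure stability on every network. It would be useful to close the constant gap in Theorem \ref{thm:sharp}(d), and to find the analogue of Theorem \ref{thm:exact} for a prescribed graph without a Hamiltonian cycle.

\appendices
\section{Proofs of Proposition \ref{prop:lmi} and Theorems \ref{thm:main} and \ref{thm:ratio}}\label{app:main}
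The argument has five steps. The first gives a single inequality that every generator satisfies on its own time scale.

\textbf{Step 1: A scalar inequality.} Let $0\le\psi<\pi/2$ and $0<\psi+2\vartheta\le\pi/2$. Put
\begin{align*}
t=\frac{\cos(\psi+\vartheta)}{\sin(\psi+2\vartheta)}>0,\qquad s_0=\jj te^{\jj\vartheta}.
\end{align*}
The addition formula for the sine gives $1+s_0=\jj e^{-\jj(\psi+\vartheta)}\cos\vartheta/\sin(\psi+2\vartheta)$. Therefore
\begin{align}\label{s0}
s_0^2+s_0=-e^{-\jj\psi}\cos\psi/\Gamma(\psi,\vartheta).
\end{align}
Now assume also that $\vartheta\ge0$, and write $\zeta=\sin\vartheta$. Then $t-\zeta=\cos\vartheta\cot(\psi+2\vartheta)\ge0$, so
\begin{align*}
a&:=1+3t^2-4t\zeta=1-\zeta^2+(t-\zeta)(3t-\zeta)>0,\\
b&:=2t^2(t-\zeta)\ge0.
\end{align*}
Define $\alpha$ and $\beta$ by
\begin{align*}
\alpha\cos2\vartheta+\beta\sin2\vartheta=a,\qquad-\alpha\sin\vartheta+\beta\cos\vartheta=b.
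\end{align*}
Then $\beta=(a\sin\vartheta+b\cos2\vartheta)/\cos\vartheta\ge0$. For $\vartheta=0$ we have $t=\cot\psi$, $\alpha=1+3t^2$, and $\beta=2t^3$. Let
\begin{align*}
F(s)=|z|^2+\alpha\Re z+\beta\Im z,\qquad z=s^2+s.
\end{align*}
On the ray $s=\jj re^{\jj\vartheta}$, $r\ge0$, we find
\begin{align}
F(s)&=r^2(1-2\zeta r+r^2)-ar^2+br\notag\\
&=r(r-t)^2(r+2t-2\zeta)\ge0.\label{ray}
\end{align}
In particular $F(s_0)=0$. By \eqref{s0}, this means that
\begin{align}\label{ab}
\alpha-\beta\tan\psi=1/\Gamma(\psi,\vartheta),
\end{align}
and hence $\alpha>0$. We claim that, for $s\ne0$,
\begin{align}\label{F}
F(s)>0\quad\text{if }0\le\arg s<\pi/2+\vartheta.
\end{align}
On the sector $0\le\arg s\le\pi/2+\vartheta$, consider the harmonic function
\begin{align*}
u(s)=\frac{F(s)}{|z|^2}=1+\Re\frac{\alpha+\jj\beta}{s}-\Re\frac{\alpha+\jj\beta}{1+s}.
\end{align*}
It is positive on the positive real axis, nonnegative on the other edge by \eqref{ray}, and tends to $1$ at infinity. The middle term has the sign of $\alpha\Re s+\beta\Im s$. This linear function is nonnegative on both edges, since $\alpha,b\ge0$, and thus on the whole sector. Also, $|1+s|$ and $|1+1/s|$ are at least $\cos\vartheta$ there. In particular, $u$ is bounded below.

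For $\tau>0$, the function $u+\tau\log(|1+1/s|/\cos\vartheta)$ tends to $+\infty$ at the origin, and it is nonnegative on the edges and at infinity. The minimum principle makes it nonnegative throughout. Letting $\tau\to0$ gives $u\ge0$, and the strong minimum principle gives \eqref{F}.

\textbf{Step 2: Summation over the generators.} Let $\lambda\ne0$ and $v$ satisfy \eqref{pencil}. Put $s_i=m_i\lambda/d_i$, so that $\arg s_i=\arg\lambda$. Then
\begin{align*}
(Lv)_i=-\frac{d_i^2}{m_i}(s_i^2+s_i)v_i.
\end{align*}
Substituting this into the three forms gives
\begin{align}\label{sum}
E(v)-\alpha X(v)-\beta Z(v)=\sum_ip_i\frac{d_i^2}{m_i}|v_i|^2F(s_i).
\end{align}

To prove Proposition \ref{prop:lmi}, take $\vartheta=0$ and $\cot\psi=t$. If $Lv=0$ then $H_t(v)=0$, so $\ker L$ is spanned by $\one$ and Lemma \ref{lem:zero} applies. Suppose that $\lambda\ne0$ is an eigenvalue with $\Re\lambda\ge0$. After conjugation, $0\le\arg\lambda\le\pi/2$. The vector $v$ in \eqref{pencil} is nonconstant, because $m_i\lambda^2+d_i\lambda\ne0$. By \eqref{ray}, \eqref{F}, and \eqref{sum}, we have $H_t(v)\le0$. This contradicts \eqref{H}.

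\textbf{Step 3: Proof of Theorem \ref{thm:ratio}.} From here on Assumption \ref{A} holds. The Cauchy--Schwarz inequality gives
\begin{align}\label{CS}
|(Lv)_i|^2\le L_{ii}\sum_kw_{ik}|v_i-v_k|^2.
\end{align}
Let $\bar\rho=\max_i\rho_i$ and $U(v)=\sum_ip_i|(Lv)_i|^2/L_{ii}$. By \eqref{X} and \eqref{CS},
\begin{align}\label{EU}
E\le\tfrac12\bar\rho\,U\le\bar\rho X.
\end{align}
The hypothesis of the theorem is $\bar\rho\le1/\Gamma(\psi,\vartheta)$. Using \eqref{ab}, $\beta\ge0$, and $|Z|\le X\tan\psi$, we obtain
\begin{align*}
E\le(\alpha-\beta\tan\psi)X\le\alpha X+\beta Z.
\end{align*}
An eigenvalue with damping ratio below $\sin\vartheta$ would satisfy $0\le\arg\lambda<\pi/2+\vartheta$ after conjugation. Then \eqref{F} would make \eqref{sum} positive, a contradiction.

\textbf{Step 4: \eqref{C1} implies \eqref{H}.} Choose $\psi\in(0,\pi/2)$ with $\psi\ge\phi$ and $\bar\rho\sin^2\psi\le1$. One can take $\psi=\phi$ if $\phi>0$, and any small $\psi$ otherwise. With $t=\cot\psi$,
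\begin{align*}
H_t=\big(X/\sin^2\psi-E\big)+2t^3\big(X\tan\psi+Z\big).
\end{align*}
Both brackets are nonnegative. Suppose that the first one vanishes at a nonconstant $v$. Then \eqref{CS} is an equality for every $i$, so $v$ is constant on the neighbors of each node. Its values thus alternate along every walk. Since $\mathcal G$ is connected, $v$ takes only two values, and $v=c_1\one+c_2x$ with $x$ real. Consequently $Z(v)=|c_2|^2Z(x)=0$, and the second bracket is positive.

\textbf{Step 5: \eqref{C2} implies \eqref{H}.} If $\sigma=1$, then \eqref{C2} implies \eqref{C1}. The value $\sigma=0$ cannot occur, since $W$ would then have trace one. So let $\nu=\sqrt{1-\sigma^2}\in(0,1)$.

Take a nonconstant $v$. After adding a multiple of $\one$, we may assume that $\langle\one,v\rangle=0$. For $y=(I-W)v$ we have $\|y\|^2=U>0$ and $\langle v,y\rangle=X+\jj Z=:q$. The bound $\|v-y\|\le\sigma\|v\|$ reads
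\begin{align*}
\nu^2\|v\|^2-2X+U\le0.
\end{align*}
Together with $|q|^2\le\|v\|^2U$, it yields
\begin{align*}
\Big|\frac{\nu^2q}{U}-1\Big|^2\le1+\frac{\nu^2}{U}\big(\nu^2\|v\|^2-2X\big)\le\sigma^2.
\end{align*}
Choose $t>0$ with $t^2=\nu/(2-2\nu)$, and let $\alpha=1+3t^2$ and $\beta=2t^3$. Then $\alpha^2+\beta^2=(1+t^2)^2(1+4t^2)$ and $\sigma\sqrt{1+4t^2}=1+\nu$. Therefore
\begin{align*}
\alpha X+\beta Z&\ge\frac U{\nu^2}\Big(\alpha-\sigma\sqrt{\alpha^2+\beta^2}\Big)\\
&=\frac{U}{\nu^2}\cdot\frac{2+\nu-(2-\nu)(1+\nu)}{2(1-\nu)}=\frac{U}{2(1-\nu)}.
\end{align*}
Condition \eqref{C2} says that $\bar\rho<1/(1-\nu)$. By \eqref{EU}, the last expression exceeds $E$, and \eqref{H} holds. Theorem \ref{thm:main} now follows from Proposition \ref{prop:lmi}.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
By Lemma \ref{lem:real}, it is enough to specify weights, inertia, and damping. The roots of $\lambda^2+\lambda+\xi$ are $-\frac12\pm\sqrt{\frac14-\xi}$. Using $2(\Re\sqrt z)^2=|z|+\Re z$, we see that one of them has positive real part whenever
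\begin{align}\label{scalar}
(\Im\xi)^2>\Re\xi.
\end{align}

\textbf{Parts (a) and (b).} Let $\psi=\pi/2-\pi/\ell$, and put $\vartheta=0$ in part (a). As $\vartheta'$ decreases to $-\psi/2$, $\Gamma(\psi,\vartheta')$ tends to $0$. Hence $\chi=\Gamma(\psi,\vartheta')$ for some $\vartheta'\in(-\psi/2,\vartheta)$.

Give weight one to the arcs of an oriented longest cycle. On a tree, use the two arcs of one edge. From each remaining node, give weight one to an arc that leads closer to this cycle. All other weights are zero for now. Then $L_{ii}=1$ and $L$ is block triangular, with the eigenvalue
\begin{align*}
\mu=1-e^{2\pi\jj/\ell}=2e^{-\jj\psi}\cos\psi.
\end{align*}
Take $m_i=d_i=2\chi$. The roots of $\lambda^2+\lambda+\mu/(2\chi)$ are eigenvalues of $J$. By \eqref{s0}, which does not require $\vartheta'\ge0$, one of them has damping ratio $\sin\vartheta'<\sin\vartheta$. Finally, give small positive weights to the unused arcs of the graph, and rescale each row of weights to keep $L_{ii}=1$. The strict inequality persists by continuity.

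\textbf{Part (c).} Let $n$ be large and even, and let $S$ be the cyclic shift matrix. Set $L=I-W$, where
\begin{align*}
W=aS+(1-a)\frac{\one\one^\top-I}{n-1},\qquad a=\frac{(n-1)\sigma_0-1}{n-2}.
\end{align*}
The matrix $W$ is circulant, and its off-diagonal entries are positive. Its eigenvalues on $\one^\perp$ are $ae^{2\pi\jj k/n}-\frac{1-a}{n-1}$ for $1\le k<n$. Thus $\sigma=a+\frac{1-a}{n-1}=\sigma_0$.

As $n\to\infty$, every point of the circle $|\mu-1|=\sigma_0$ is a limit of eigenvalues of $L$. With $\nu=\sqrt{1-\sigma_0^2}$, one such point is $\mu=\nu+\jj\sqrt{2\nu(1-\nu)}$. Take $m_i=d_i=2\chi$ and $\xi=\mu/(2\chi)$. Then $(\Im\xi)^2/\Re\xi=(1-\nu)/\chi>1$, so \eqref{scalar} gives instability for large $n$.

\textbf{Part (d).} Take a ring of $\ell$ nodes with $w_{i,i+1}=1+\varepsilon$ and $w_{i+1,i}=1-\varepsilon$. Its loss index is $\varepsilon$, and its Laplacian has the eigenvalue $\mu=x(1-\jj T)$, where $x=4\sin^2(\pi/\ell)$. Attach a leaf to each ring node, with weight $b=2x(1+T^2)$ in both directions. This changes neither $\ell$ nor $\varepsilon$, and $b/\mu=2+2\jj T$.

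Give the leaves $m_i=d_i=2\chi b$. Give the ring nodes $m_i=\tau^3$ and $d_i=\tau$. For small $\tau>0$ this is a $\chi$-system. Restricting \eqref{pencil} to the Fourier mode of $\mu$ shows that every root of
\begin{align*}
(\tau^3\lambda^2+\tau\lambda+\mu+b)\big(2\chi(\lambda^2+\lambda)+1\big)=b
\end{align*}
is an eigenvalue of $J$. At $\tau=0$, this equation becomes $\lambda^2+\lambda+\xi=0$ with $1/\xi=2\chi(3+2\jj T)$. Here
\begin{align*}
\frac{(\Im\xi)^2}{\Re\xi}=\frac{2T^2}{\chi(27+12T^2)}>1.
\end{align*}
By \eqref{scalar} there is a root with positive real part, and Rouch\'e's theorem preserves such a root for small $\tau$.

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Define the convex functions
\begin{align*}
h_i(z)=\rho_i(\Im z)^2+2\Re z-2.
\end{align*}
For $0<\theta<\pi$, the number $\gamma_i(\theta)$ is the only positive root of $c\mapsto\rho_i\sin^2\theta+2c\cos\theta-2c^2$. Hence, for $R>0$,
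\begin{align}\label{sign}
\operatorname{sign}h_i(Re^{\jj\theta})=\operatorname{sign}\big(R\gamma_i(\theta)-1\big).
\end{align}
Steps 1--3 show that $\Lambda(\rho)>1$ whenever the EP is not small-signal stable. Step 4 proves the converse.

\textbf{Step 1: A polygon.} By Lemma \ref{lem:zero}, there is an eigenvalue $\lambda\ne0$ with $\Re\lambda\ge0$, and we may take $\Im\lambda\ge0$. Let $K$ be the convex hull of the entries of the vector $v$ in \eqref{pencil}. With $g_i=1+(m_i\lambda^2+d_i\lambda)/L_{ii}$, that equation reads
\begin{align}\label{gv}
g_iv_i=\sum_kW_{ik}v_k\in K.
\end{align}
If $\lambda$ were real, then all $g_i>1$, and \eqref{gv} would fail at an entry of largest modulus. So $y:=\Im\lambda>0$. We have $\Im g_i\ge d_iy/L_{ii}$ and $\Re g_i\ge1-m_iy^2/L_{ii}$, which give
\begin{align*}
\Im g_i>0,\qquad h_i(g_i)\ge0.
\end{align*}
The origin is an interior point of $K$. Otherwise, we could rotate $v$ so that all its entries lie in the closed upper half plane and some $v_i$ is negative. Then $\Im(g_iv_i)<0$, contrary to \eqref{gv}.

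\textbf{Step 2: A cycle of vertices.} Call $i$ \emph{extreme} if $v_i$ is a vertex of $K$. For such an $i$, the polygon
\begin{align*}
K_i=\{z:zv_i\in K,\ \Im z\ge0\}
\end{align*}
contains $g_i$. Its vertices are $1$, a negative number, and nonreal points $v_k/v_i$ with $k$ extreme. At the two real vertices, $h_i\le0$. We choose an extreme successor $f(i)$ as follows.

If $h_i(v_k/v_i)>0$ at one of the nonreal vertices, call $i$ \emph{strict} and set $f(i)=k$.

Otherwise, $K_i$ lies in the strictly convex region $\{h_i\le0\}$, and $g_i$ lies on the parabola bounding it. So $g_i$ is a nonreal vertex of $K_i$, and $g_iv_i$ is a vertex of $K$. By \eqref{gv}, $v_k=g_iv_i$ for every neighbor $k$ of $i$. Let $f(i)$ be any such $k$. This $k$ is strict. If it were not, the same argument would give $v_i=g_kv_k$ and $g_ig_k=1$, which is impossible for two points of the open upper half plane.

The map $f$ has a periodic orbit $\mathcal O$, and $\mathcal O$ contains a strict node. For $i\in\mathcal O$, write $v_{f(i)}/v_i=R_ie^{\jj\theta_i}$ with $0<\theta_i<\pi$. These ratios have product one, so $\prod_{\mathcal O} R_i=1$ and $\sum_{\mathcal O}\theta_i\ge2\pi$. By \eqref{sign}, $R_i\gamma_i(\theta_i)\ge1$, with strict inequality at strict nodes. Setting $\theta_i=0$ outside $\mathcal O$ and using $\gamma_i(0)=1$, we obtain
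\begin{align*}
\prod_{i\in\mathcal N}\gamma_i(\theta_i)>1,\qquad\sum_{i\in\mathcal N}\theta_i\ge2\pi.
\end{align*}

\textbf{Step 3: Reducing the angle sum.} Let $0<c\le1$ and $0<\theta<\pi$. The difference $\gamma_i(\theta)-c$ has the sign of $\rho_i(1-x^2)+2cx-2c^2$ at $x=\cos\theta$. This expression is strictly concave in $x$ and nonnegative at $x=1$. Hence $\gamma_i(\theta)\ge c$ implies $\gamma_i(\theta')>c$ for $0<\theta'<\theta$.

Shrink the angles whose factors are at most one, until the total is $2\pi$ or these angles are all zero. No factor falls below its initial value. If the total still exceeds $2\pi$, scale the remaining angles down to that total. Their factors stay above one. In both cases $\Lambda(\rho)>1$.

\textbf{Step 4: An unstable system.} Suppose that $\Lambda(\rho)>1$. Since $\gamma_i(\pi)=0$, we have $n\ge3$. By continuity, there are $\theta_i\in(0,\pi)$ with sum $2\pi$ and $\prod_i\gamma_i(\theta_i)>1$. Give weight one to the arcs of an oriented Hamiltonian cycle, so that $L_{ii}=1$, and set
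\begin{align*}
d_i=\sin\theta_i/\gamma_i(\theta_i),\qquad m_i=\rho_id_i^2/2.
\end{align*}
The determinant of the matrix in \eqref{pencil} is $\Phi(\lambda)-1$, where
\begin{align*}
\Phi(\lambda)=\prod_i(m_i\lambda^2+d_i\lambda+1).
\end{align*}
The points $1-m_i+\jj d_i$ and $e^{\jj\theta_i}/\gamma_i(\theta_i)$ lie on the parabola $h_i=0$ and have the same imaginary part, so they coincide. Thus $\Phi(\jj)=1/\prod_i\gamma_i(\theta_i)\in(0,1)$.

All $2n$ zeros of $\Phi$ lie in the open left half plane. For each $x\ge0$, the continuous argument of $\Phi(x+\jj y)$ therefore increases strictly from $0$ to $n\pi$ as $y$ goes from $0$ to $\infty$. It equals $2\pi$ at a unique $y(x)$, which depends continuously on $x$. Each factor of $\Phi(\jj y)$ stays in the upper half plane, so $y(0)=1$. The positive function $\Phi(x+\jj y(x))$ is below one at $x=0$ and tends to infinity with $x$. It equals one at some $x>0$, which gives an eigenvalue with positive real part.

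Finally, add small positive weights on the other arcs of the graph, keeping $L_{ii}=1$. The nodal ratios are unchanged and the instability persists. Lemma \ref{lem:real} completes the proof.

\end{document}
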